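# Helly Numbers and the Shape of the Action Set in Planning under Linear Realizability of Optimal Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator queries are needed to plan in a fixed-horizon Markov decision process whose optimal value function is linear in given features. The answer is known to be polynomial for a fixed number of actions and exponential for polynomially many actions. We identify the property of the actions that decides between tractability and intractability. Take any compact action set on which the optimal action-values are affine or, more generally, any scale-free restriction on such action-values that permits a binary choice. We prove that the minimax query complexity is polynomially equivalent to an associated Helly number. Consequently, neither global access nor deterministic transitions can change whether planning is tractable. We then evaluate the criterion. Euclidean balls of every dimension admit polynomial planning, while a half-disk is exponentially hard. An intersection of ellipsoids and half-spaces is tractable only if it is a polytope or an ellipsoid. The $p$-norm balls are tractable exactly when $p/(p-1)$ is an even integer.

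## 1. Introduction

The subject of this paper is **online planning** in a fixed-horizon Markov decision process (MDP) whose optimal value function $v^\star$ is a linear combination of $d$ given features. At each state of an episode, a planner samples transitions from a simulator and then returns an action. It is **$\delta$-sound** for a class $\mathcal M$ of featurized MDPs if its expected return is within $\delta$ of optimal in every member of the class.

Under **local access**, the planner sees features and issues queries only at states it has already met. Under **global access**, it knows all states and features and may query anywhere. We write $\mathcal C^\star_{\mathrm{LA}}(\mathcal M,\delta)$ and $\mathcal C^\star_{\mathrm{GA}}(\mathcal M,\delta)$ for the smallest worst-case query cost of a $\delta$-sound planner in the two models, so that $\mathcal C^\star_{\mathrm{GA}}\le\mathcal C^\star_{\mathrm{LA}}$.

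Weisz, Szepesvári and György (2022) showed that polynomially many actions make this problem exponentially hard, whereas TensorPlan (Weisz et al., 2021b) solves it with polynomially many queries for any fixed number of actions. But a count of actions says little about a steering angle or a thrust vector, and it ignores what may be known about how values depend on the action. We ask for which action sets, and with which knowledge of this kind, linear realizability is enough.

We identify each action with a vector of action features, so the action set is a compact set $\mathcal A\subset\mathbb R^k$ with at least two points. Let $\mathcal L$ be the space of affine functions on $\mathcal A$, with norm $\|\ell\|=\max_{a}|\ell(a)|$, and write $\max\ell=\max_a\ell(a)$. An **advantage model** is a closed set
$$\mathcal Z\subseteq\mathcal Z(\mathcal A):=\{\ell\in\mathcal L:\max\ell=0\}$$
that is closed under multiplication by nonnegative scalars and contains a **binary choice**, meaning that $-\lambda\in\mathcal Z$ and $\lambda-1\in\mathcal Z$ for some $\lambda\in\mathcal L$. The **full model** $\mathcal Z(\mathcal A)$ always qualifies. We consider two classes:

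- $\mathcal M^{v^\star}_{B,d,H,\mathcal Z}$ consists of the horizon-$H$ MDPs with rewards in $[0,1]$ in which every state $s$ satisfies
$$q^\star(s,\cdot)-v^\star(s)\in\mathcal Z\qquad\text{and}\qquad v^\star(s)=\langle\varphi(s),\theta^\star\rangle .$$
Here $\varphi(s)\in\mathbb R^d$, $\|\varphi(s)\|_2\le1$ and $\|\theta^\star\|_2\le B$.
- $\mathcal M^{q^\star}_{B,d,H,\mathcal Z}$ is defined likewise, with the second condition replaced by $q^\star(s,a)=\langle\varphi(s,a),\theta^\star\rangle$.

We denote by $\mathcal M^{\mathrm{Pdet}}$ the MDPs with deterministic transitions.

If $\mathcal A$ is the standard basis of $\mathbb R^A$, the full model imposes no restriction, and we recover the $A$-action classes of earlier work. In general, the full model says that $q^\star(s,\cdot)$ is affine, with unknown coefficients that depend arbitrarily on $s$. This holds whenever the mean reward and the transition kernel are affine in the action. Polynomial dependence on a control is covered by taking its monomials as action features. Smaller models express further knowledge, such as concavity.

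Let $\Theta=[-1,1]^d$ and $\operatorname{dist}(\ell)=\min_{z\in\mathcal Z}\|\ell-z\|$. A **test** is an affine map $g:\Theta\to\mathcal L$ with $\|g(\theta)\|\le1$ for all $\theta$. One should think of $g(\theta)(a)$ as the temporal-difference error of parameter $\theta$ for action $a$ at some state. We say that $\theta$ **passes** $g$ at tolerance $\eta$ if $\operatorname{dist}(g(\theta))\le\eta$. We say that $g$ **$\varepsilon$-refutes** $\theta$ if $\max g(\theta)\le-\varepsilon$, so that no action delivers the value $\theta$ promises.

**Definition 1.1 (Helly number).** For $\varepsilon\in(0,1]$, let $\mathfrak h_{\mathcal Z}(d,\varepsilon)$ be the least positive integer $N$ such that the following holds for every family $\mathcal G$ of tests. If any $N$ or fewer tests of $\mathcal G$ are passed at tolerance $1/N$ by a common point of $\Theta$, then some point of $\Theta$ is $\varepsilon$-refuted by no test of $\mathcal G$.

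The definition involves no dynamics, horizon or sampling. Our two main theorems show that it nevertheless determines the complexity of planning. The polynomials in them are universal.

**Theorem 1.2 (Lower bound with global access).** *For all $\mathcal Z$, $d$ and $\varepsilon\in(0,1]$ there are $B',d',H'\le\operatorname{poly}(d/\varepsilon)$ such that*
$$1+\mathcal C^\star_{\mathrm{GA}}\big(\mathcal M^{v^\star}_{B',d',H',\mathcal Z}\cap\mathcal M^{\mathrm{Pdet}},\,0.01\big)\ \ge\ \frac{\mathfrak h_{\mathcal Z}(d,\varepsilon)}{\operatorname{poly}(d/\varepsilon)} .$$
*This holds even if the planner knows the transitions. For full models it also holds with $q^\star$ in place of $v^\star$.*

**Theorem 1.3 (Upper bound with local access).** *Let $B\ge1$, $\delta\in(0,1]$ and $\varepsilon=\delta/(36(k+2)BH\sqrt d)$. For every $\mathcal Z$,*
$$\mathcal C^\star_{\mathrm{LA}}\big(\mathcal M^{v^\star}_{B,d,H,\mathcal Z},\,\delta\big)\ \le\ \mathfrak h_{\mathcal Z}(d,\varepsilon)^4\operatorname{poly}(k,d,H,B,1/\delta).$$
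*The same bound, evaluated at $(2B,d+1,H+1)$, holds for $\mathcal M^{q^\star}_{B,d,H,\mathcal Z}\cap\mathcal M^{\mathrm{Pdet}}$.*

Call a model, or a family of models, **tractable** if $\mathcal C^\star_{\mathrm{LA}}(\mathcal M^{v^\star}_{B,d,H,\mathcal Z},\delta)$ is bounded by a single polynomial in $k,d,H,B,1/\delta$. Call it **exponentially hard** if, for some $c>0$ and all large $m$, a member with $k\le m$ satisfies
$$\mathcal C^\star_{\mathrm{GA}}\big(\mathcal M^{v^\star}_{m,m,m,\mathcal Z}\cap\mathcal M^{\mathrm{Pdet}},\,0.01\big)\ge2^{m^c}.$$
The two theorems immediately give the following.

**Corollary 1.4.** *A family of advantage models is tractable if and only if its Helly numbers are bounded by a polynomial in $k,d,1/\varepsilon$. The same families are tractable under global access, under deterministic transitions and, for full models, under $q^\star$-realizability with deterministic transitions.*

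The remaining results make the criterion explicit. The real Zariski closure of $\mathcal Z$ is the common zero set of all polynomials on $\mathcal L$ that vanish on $\mathcal Z$.

**Theorem 1.5 (Algebraic criteria).** *Fix an advantage model $\mathcal Z$.*

*(a) If the real Zariski closure of $\mathcal Z$ contains no strictly negative function, then $\mathcal Z$ is tractable.*

*(b) If some polynomial curve $\tau\mapsto\ell_\tau\in\mathcal L$ lies in $\mathcal Z$ on an open interval, and $\ell_\tau$ is strictly negative for some other real $\tau$, then $\mathcal Z$ is exponentially hard.*

**Theorem 1.6 (Dichotomies).** *Each of the following full models, or families of full models, is tractable in the stated cases and exponentially hard in all others.*

*(i) The unit balls of the $p$-norm in $\mathbb R^k$, $k\ge1$, for fixed $p\in[1,\infty]$: tractable when the conjugate exponent $p/(p-1)$ is an even integer.*

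*(ii) A convex body that is a finite intersection of solid ellipsoids and half-spaces: tractable when it is a polytope or an ellipsoid.*

*(iii) Polynomials of degree at most $m\ge1$ on a Euclidean ball: tractable when $m=1$.*

*(iv) Constants plus homogeneous polynomials of degree $m\ge1$ on a fixed sphere of positive dimension: tractable when $m\le2$.*

Finally, consider $A$ unstructured actions, so that $\mathcal L=\mathbb R^A$. For $\rho\in(0,1]$, call $\mathcal Z$ **$\rho$-stable** if for each action $a$ there is $z_a$ with $\|z_a\|\le1$ and $z_a(a)=0$ such that $\mathcal Z$ contains every $\ell$ with $\ell(a)=0$ and $\|\ell-z_a\|\le\rho$.

**Theorem 1.7 (Stable assumptions cannot replace few actions).** *For every $\rho$-stable model on $A\ge5$ actions there are $B,d,H\le\operatorname{poly}(A/\rho)$ with*
$$\mathcal C^\star_{\mathrm{GA}}\big(\mathcal M^{v^\star}_{B,d,H,\mathcal Z}\cap\mathcal M^{\mathrm{Pdet}},\,0.01\big)\ge 2^A/(800A).$$

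Section 2 interprets the results and relates them to earlier work, and Section 3 fixes notation. Theorem 1.2 is proved in Section 4, Theorem 1.3 in Section 5, and Theorems 1.5–1.7 in Section 6.

## 2. Discussion and related works

Linear realizability of $q^\star$ suffices for efficient planning when transitions and rewards are both deterministic (Wen and Van Roy, 2013). With random rewards it does not, as Weisz et al. (2021a) showed using exponentially many actions. The closest result to ours reduces that number.

**Theorem 2.1 (Weisz et al., 2022).** *For a small constant $\delta$, large $B,d,H$, and at least $\min(d^{1/4},H^{1/2})$ unstructured actions, planning with global access takes $2^{\Omega(\min(d^{1/4},H^{1/2}))}$ queries under either $v^\star$- or $q^\star$-realizability, even with deterministic transitions.*

Known polynomial bounds for large action sets use an additional resource. Examples are an absolute suboptimality gap (Du et al., 2020), global knowledge of features realizing both $v^\star$ and $q^\star$ (Du et al., 2021), and an expert (Amortila et al., 2022). This leaves a basic question.

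> *Is it the number of actions that makes linear realizability insufficient, and if not, what is?*

By Corollary 1.4, the relevant quantity is the Helly number. For $A$ unstructured actions, the polynomial $\prod_a\ell(a)$ vanishes on $\mathcal Z$ and at no strictly negative function. This is the identity behind TensorPlan. For the Euclidean ball, with $\ell(a)=t+\langle y,a\rangle$, the quadratic $t^2-\|y\|_2^2$ does the same job in every dimension: a parameter satisfying it has an action with zero temporal-difference error. On a half-disk that action may lie in the missing half, and Theorem 1.5(b) turns this failure into an exponential lower bound.

| Publication | Actions | Polynomial query complexity? |
|---|---|---|
| Weisz et al. (2021b) | a fixed number | yes |
| Weisz et al. (2022) | polynomially many | no |
| This work | any advantage model | iff the Helly number is polynomial |
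| This work | Euclidean balls of any dimension | yes |
| This work | a half-disk | no |
| This work | $p$-norm balls | iff $p/(p-1)$ is an even integer |
| This work | one bounded scalar control, concave quadratic $q^\star$ | no |

*Table 1: Planning with a simulator when $v^\star$ is linearly realizable.*

The results have three further consequences.

- **Size and width do not decide tractability.** For $k\ge2$, tractable and exponentially hard convex bodies are both dense in the Hausdorff metric. Polytopes are tractable, and slightly trimming one with a ball makes it hard.
- **Discretization can hurt.** The circle is tractable, yet it has $O(1/n)$-nets that need $2^{\Omega(n)}$ queries with parameters polynomial in $n$ (Section 6.3).
- **Relative gaps do not act like absolute gaps.** Suppose that at each state either all actions tie, or the optimal action is unique and the gaps of the others agree up to a factor of three. This model is $1/3$-stable, with $z_a=-2/3$ off $a$ and $\lambda=(0,1,\frac12,\dots,\frac12)$. It therefore needs $2^{\Omega(A)}$ queries.

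Several ingredients are borrowed. A secret corner of the hypercube, guessed in rounds while values contract geometrically, comes from Weisz et al. (2022). Kane et al. (2022, 2023) force progress in such rounds by presenting a violated clause. These constructions are free to choose their action sets. Our construction must work with a prescribed one, using only binary choices and tests about which almost nothing is known.

Our planner keeps the optimism and rollout checks of TensorPlan. It chooses parameters by the halving argument from exact learning, where Helly-type parameters govern proper equivalence queries (Hellerstein et al., 1996; Balcázar et al., 2002). Lemma 6.1 is a quantitative form of the Helly theorem for hypersurfaces (Motzkin, 1955; Deza and Frankl, 1987). The special role of even exponents for the cosine transform is classical (Koldobsky, 2005). The decision-estimation coefficient of Foster et al. (2021) is a much more general complexity measure, but it optimizes over whole models and policies, whereas the Helly number concerns a single decision.

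The results have limitations. The equivalence loses polynomial factors, and for unstructured actions our exponent of $d$ is weaker than that of Theorem 2.1. The planner is not computationally efficient, which is unavoidable already for two actions unless NP = RP (Kane et al., 2022). Assumptions that fix a scale, such as an absolute gap, are outside the framework. Finally, although Corollary 1.4 covers every model, the two criteria of Theorem 1.5 are not exhaustive.

> *We do not know, for example, whether the planar $p$-norm disk is tractable for irrational $p$.*

## 3. Notation and problem setup

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $W=\{-1,1\}^n$. We write $x\cdot w$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector, and $\chi_S(w)=\prod_{i\in S}w_i$. The **spectrum** of a scalar- or vector-valued function on $W$ is the family of sets $S$ for which $\chi_S$ has a nonzero coefficient in its Fourier expansion. Put $\operatorname{osc}f=\max f-\min f$. Functions on $W$ are extended multilinearly to $[-1,1]^n$:
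$$f(y)=\sum_{w\in W}\pi_y(w)f(w),\qquad \pi_y(w)=\prod_{i}\frac{1+y_iw_i}{2}.$$
Note that $\pi_y$ is a probability distribution.

The function $\operatorname{dist}$ is 1-Lipschitz and positively homogeneous, and
$$|\max\ell|\le\operatorname{dist}(\ell)\le\|\ell\| .\tag{1}$$

**Lemma 3.1.** *Every test satisfies $\|g(\theta)-g(\theta')\|\le\|\theta-\theta'\|_\infty$. Moreover, $1/\varepsilon<\mathfrak h_{\mathcal Z}(d,\varepsilon)\le(4/\varepsilon)^d$.*

*Proof.* The linear part of $g$ is $(g(\theta)-g(-\theta))/2$, which has norm at most 1 on $\Theta$. This gives the first claim. The constant test $-\varepsilon$ refutes every point and is passed everywhere at tolerance $\varepsilon$, which gives the lower bound.

For the upper bound, take a grid of $\lceil2/\varepsilon\rceil^d$ points with $\|\cdot\|_\infty$-covering radius at most $\varepsilon/2$. If a family refutes every point of $\Theta$, choose one refuting test per grid point. By the first claim and (1), no point passes all these tests at a tolerance below $\varepsilon/2$. Hence $N=\lceil2/\varepsilon\rceil^d+1\le(4/\varepsilon)^d$ has the property in Definition 1.1. ∎

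### 3.2 Episodic MDPs and online planning

States are divided into stages $0,\dots,H-1$, together with an absorbing state $\bot$ that has zero reward and zero features. Each transition leads to the next stage or to $\bot$, so our classes grow with $B$, $d$ and $H$. State spaces are standard Borel and all maps are measurable. Write $r(s,a)$ for the mean reward.

For any policy started at $s_0$ and any bounded $v$ with $v(\bot)=0$, telescoping gives
$$\mathbb E\sum_{t<H}r(S_t,A_t)=v(s_0)+\mathbb E\sum_{t<H}\big(r(S_t,A_t)+v(S_{t+1})-v(S_t)\big).\tag{2}$$
With $v=v^\star$, this says that the policy's suboptimality is $\mathbb E\sum_t(v^\star(S_t)-q^\star(S_t,A_t))$.

We use the protocol of Weisz et al. (2022). A query $(s,a)$ returns an independent sample of the reward and next state, together with the features at that state. The planner knows the class and may keep memory during an episode. Its **query cost** is the largest expected number of queries in any one call.

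## 4. Lower bound (the proof of Theorem 1.2)

### 4.1 Overview

The hard MDPs are indexed by a secret $w\in W$ and differ only in their rewards. Each state $s$ carries a known function $f_s:W\to\mathbb R$. Up to an offset, $f_s(w)$ will be the optimal value of $s$ when the secret is $w$, and we define the rewards so as to make this true. The rewards then reveal $w$ in only two ways: an increment of $f_s(w)$ may fail to lie in $\mathcal Z$, or the final $f_s$ may fail to be constant.

We must therefore drive $f_s$ towards a constant along every action sequence, while staying in a function space of polynomial dimension. Each round halves $\operatorname{osc}f_s$ in three phases. The first replaces $f_s$ by an affine function, so that the dimension does not accumulate. The second concentrates this function into a few spikes. Both use only binary choices. The third removes each spike with a test that refutes its location. The test is multiplied by a narrow bump, so that it barely disturbs the other secrets.

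### 4.2 Refutation systems

**Definition 4.1.** A **refutation system** with parameters $(n,T,\varepsilon,\eta)$ consists of a distribution $\mu$ on $W=\{-1,1\}^n$ and maps $g_x:W\to\mathcal L$, one for each $x\in W$, such that:

- (R1) $\|g_x(w)\|\le1$ always, and the spectra of all $g_x$ lie in a common family $\mathcal T$ with $|\mathcal T|\le T$;
- (R2) $\max g_x(x)\le-\varepsilon$ for every $x$;
- (R3) $\mathbb E_{w\sim\mu}\operatorname{dist}(g_x(w))^2\le\eta$ for every $x$.

The rest of this section proves the following statement, which is used again in Section 6.

**Proposition 4.2.** *Suppose $\mathcal Z$ has a refutation system with $0<\eta\le\varepsilon^2/8$. Then there are $d'\le\operatorname{poly}(n,T,1/\varepsilon)$, $H'=O((n/\varepsilon)\log(1/\eta))$ and $B'=H'\sqrt{d'}$ such that*
$$\mathcal C^\star_{\mathrm{GA}}\big(\mathcal M^{v^\star}_{B',d',H',\mathcal Z}\cap\mathcal M^{\mathrm{Pdet}},\,0.01\big)\ge\frac1{800\,n\eta}.$$
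*The hard MDPs share their transitions. For full models the same holds with $q^\star$ in place of $v^\star$.*

A large Helly number supplies such a system.

**Lemma 4.3.** *Let $N=\mathfrak h_{\mathcal Z}(d,\varepsilon)-1$, $t=\lceil\log_2(N+1)\rceil$ and $n=dt$. If $N>n$, there is a refutation system with parameters $(n,n+1,\varepsilon,(n+4)/N)$.*

*Proof.* By minimality, there is a family $\mathcal G$ that $\varepsilon$-refutes every point of $\Theta$, although any $N$ of its tests are passed at tolerance $1/N$ by a common point.

Index the coordinates of $W$ by $[d]\times[t]$ and put $\theta(w)_i=\sum_{j\le t}2^{-j}w_{ij}$. Every point of $\Theta$ is within $\|\cdot\|_\infty$-distance $2^{-t}\le1/N$ of some $\theta(w)$. For each $x\in W$, choose $G_x\in\mathcal G$ refuting $\theta(x)$, and let $g_x(w)=G_x(\theta(w))$. This map is affine in $w$, so (R1) and (R2) hold.

Say that $w$ *fails* $x$ if $\operatorname{dist}(g_x(w))>2/N$. By Lemma 3.1, for any $x_1,\dots,x_N$ some $w$ fails none of them.

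We claim that for every distribution of $x$, some $w$ fails with probability at most $n/N$. Otherwise, draw $x_1,\dots,x_N$ independently. The probability that some $w$ fails none of them would be at most $2^n(1-n/N)^N\le(2/e)^n<1$, a contradiction.

By the minimax theorem, there is a distribution $\mu$ under which $w$ fails each fixed $x$ with probability at most $n/N$. Thus $\mathbb E_\mu\operatorname{dist}(g_x(w))^2\le n/N+4/N^2$. ∎

*Proof of Theorem 1.2, given Proposition 4.2.* Take $N,n$ as in Lemma 4.3 and put $\eta=(n+4)/N$. By Lemma 3.1, $\log(N+1)\le n\le\operatorname{poly}(d/\varepsilon)$. If $\eta>\varepsilon^2/8$, the Helly number is itself at most $\operatorname{poly}(d/\varepsilon)$ and there is nothing to prove. Otherwise, Lemma 4.3 and Proposition 4.2 give the lower bound $N/(800n(n+4))$ with polynomial parameters. ∎

### 4.3 A monotone bump with small spectrum

We use the standard existence of small-bias sets (Naor and Naor, 1993).

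**Lemma 4.4.** *For $\gamma\in(0,1)$ there is $b_0:W\to\mathbb R$ whose spectrum has at most $\lceil2(n+1)/\gamma^2\rceil$ sets, with $b_0(\mathbf 1)=1$ and $|b_0(e)|\le\gamma$ for $e\ne\mathbf 1$.*

*Proof.* Average that many independent, uniformly random characters. At each $e\ne\mathbf 1$ their values are independent signs. By Hoeffding's inequality and a union bound, the construction fails with probability at most $2^{n+1}\exp(-n-1)<1$. ∎

Fix a refutation system as in Proposition 4.2, and set
$$L=\lceil4n/\varepsilon\rceil,\qquad\beta=\frac1{4L},\qquad\gamma=\frac\beta{2n},\qquad b(e)=\frac{b_0(e)+\gamma+\gamma\sum_i(1+e_i)}{1+\gamma+2n\gamma}.$$
Then $b(\mathbf 1)=1$, and $0\le b(e)\le\beta\le1/(16n)$ for $e\neq\mathbf 1$.

The function $b$ is nondecreasing in every coordinate. This is clear if raising a coordinate produces $\mathbf 1$. Otherwise $b_0$ falls by at most $2\gamma$, while the last term of the numerator rises by $2\gamma$. The multilinear extension inherits this monotonicity, and
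$$\pi_y(w)\le b(y\cdot w)\le\pi_y(w)+\beta\qquad(y\in[-1,1]^n,\ w\in W).\tag{3}$$

### 4.4 The MDP construction

Let $K=\lceil\log_2(1/\eta)\rceil$ and $H'=K(2n+L)+1$. The states other than $\bot$ are the action sequences $s$ of length $|s|<H'$, and the initial state is the empty sequence. Sequences of length $H'-1$ are **leaves** and lead to $\bot$. Elsewhere, action $a$ leads from $s$ to $sa$.

Put $f_s=0$ at the initial state. The steps are grouped into $K$ rounds of length $2n+L$, and round $j=0,\dots,K-1$ has scale $\nu=2^{-j}/(16n)$. Let $\lambda$ be the binary choice of $\mathcal Z$, which takes values in $[0,1]$. A round that starts with the function $f$ proceeds as follows.

**Phase 1 ($n$ steps).** The $i$th action $a$ sets $x_i=2\lambda(a)-1\in[-1,1]$. Define
$$u_x(w)=\tfrac\nu2\big(n+\langle x,w\rangle\big)\in[0,\nu n],\qquad\Psi_1(x;w)=f(x)-\nu n+u_x(w).$$
After $i$ steps, $f_s(w)=\Psi_1(x_1,\dots,x_i,w_{i+1},\dots,w_n;w)$.

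**Phase 2 ($n$ steps).** Now $x$ is fixed, and so is the number $c=f(x)-\nu n$. The $i$th action $a$ sets $y_i=2\lambda(a)-1$. Define
$$\Psi_2(y;w)=c+u_x(w)\,b(y\cdot w).$$
After $i$ steps, $f_s(w)=\Psi_2(y_1,\dots,y_i,w_{i+1},\dots,w_n;w)$.

The definitions agree at the phase boundaries, since $\Psi_1(w;w)=f(w)$ and $\Psi_2(w;w)=\Psi_1(x;w)$.

**Phase 3 ($L$ steps).** Initialize the spike heights $\sigma(w)=u_x(w)\pi_y(w)$. A state of this phase is **active** if $\max\sigma\ge\nu/4$. At an active state, let $\hat w$ be the lexicographically first maximizer of $\sigma$. Action $a$ causes the updates
$$f_{sa}(w)=f_s(w)+\tfrac\nu4\,b(\hat w\cdot w)\,g_{\hat w}(w)(a),\qquad\sigma(\hat w)\leftarrow\sigma(\hat w)+\tfrac\nu4\,g_{\hat w}(\hat w)(a).$$
At the other states of this phase, nothing changes.

All these objects are determined by the action sequence. None depends on the secret.

**Lemma 4.5 (Contraction).** *A round of scale $\nu$ starts with oscillation at most $\nu$ and ends with oscillation at most $\nu/2$. At every leaf, $\operatorname{osc}f_s\le\eta$ and $\|f_s\|_\infty\le1/4$.*

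*Proof.* At the start of Phase 3, $\sigma\ge0$ and $\sum_w\sigma(w)\le\nu n$. By (R1) and (R2), an active step lowers $\sigma(\hat w)$ by an amount in $[\varepsilon\nu/4,\nu/4]$. Hence $\sigma$ stays nonnegative. If all $L$ steps are active, it ends at zero. In every case, $0\le\sigma<\nu/4$ at the end.

By (3), the remainder $f_s-c-\sigma$ starts in $[0,\nu n\beta]\subseteq[0,\nu/16]$. An active step leaves it unchanged at $\hat w$ and changes it by at most $\nu\beta/4$ elsewhere. Its total change is at most $L\nu\beta/4=\nu/16$. The round therefore ends with
$$-\nu/16\le f_s-c\le3\nu/8 .$$
This proves the oscillation claims, as the first round starts with $f=0$.

Since $|c|\le\|f\|_\infty+\nu n$, a round increases the supremum norm by at most $(n+1)\nu$. These increments sum to at most $(n+1)/(8n)\le1/4$. ∎

Define the increment $J_{s,w}(a)=f_{sa}(w)-f_s(w)$, with the convention $f_{sa}=f_s$ at leaves.

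**Lemma 4.6 (Consistency).** *Always $J_{s,w}\in\mathcal L$, and $J_{s,w}\in\mathcal Z$ unless $s$ is active. For every $s$,*
$$\max_w\operatorname{dist}(J_{s,w})\le\tfrac14,\qquad\mathbb E_{w\sim\mu}\operatorname{dist}(J_{s,w})^2\le\eta .$$

*Proof.* The function $\Psi_1$ is affine in $x_i$. Moving $x_i$ from $-w_i$ to $w_i$ raises $u_x(w)$ by $\nu$ and changes $f(x)$ by at most $\operatorname{osc}f\le\nu$, so it does not decrease $\Psi_1$. Hence in step $i$ of Phase 1,
$$J_{s,w}(a)=-\alpha\,\frac{1-w_i(2\lambda(a)-1)}2$$
for some $\alpha\ge0$ that does not depend on $a$. This is $\alpha(\lambda-1)$ or $-\alpha\lambda$, and both lie in $\mathcal Z$.

The same argument applies to Phase 2, because $u_x\ge0$ and $b$ is monotone. At an active state, $J_{s,w}$ is $g_{\hat w}(w)$ times a scalar in $[0,1/4]$, so (R1) and (R3) give the bounds. At all remaining states, $J_{s,w}=0$. ∎

### 4.5 Rewards, features and realizability

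Let $z_{s,w}$ be a point of $\mathcal Z$ nearest to $J_{s,w}$. The MDP $M_w$ has Bernoulli rewards with means
$$r_w(s,a)=\begin{cases}\frac12+f_s(w),&s\text{ a leaf},\\[2pt] \frac12+z_{s,w}(a)-J_{s,w}(a),&\text{otherwise.}\end{cases}$$
These lie in $[1/4,3/4]$ by Lemmas 4.5 and 4.6. Since $\max z_{s,w}=0$, backward induction gives
$$v^\star(s)=f_s(w)+\tfrac12(H'-|s|),\qquad q^\star(s,\cdot)-v^\star(s)=z_{s,w}\in\mathcal Z .\tag{4}$$

For the $q^\star$-realizable version, use the mean $\frac12-\max J_{sa,w}$ at non-leaves instead. By (1) it also lies in $[1/4,3/4]$, and backward induction gives
$$q^\star(s,a)=f_{sa}(w)+\tfrac12(H'-|s|),\qquad q^\star(s,\cdot)-v^\star(s)=J_{s,w}-\max J_{s,w}\in\mathcal Z(\mathcal A).\tag{5}$$
In both versions, the advantage function in Phases 1 and 2 is exactly $J_{s,w}$.

Let $\mathcal B$ be the spectrum of $b$ together with $\emptyset$. Let $\mathcal T'$ be $\mathcal T$ together with $\emptyset$ and all singletons. Define
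$$\mathcal F=\big\{\big((S\cap[i])\,\triangle\,S'\big)\setminus[j]\ :\ S\in\mathcal B,\ S'\in\mathcal T',\ 0\le i,j\le n\big\}.$$

Every $f_s$ has its spectrum in $\mathcal F$. After $i$ steps of Phase 2, $f_s$ is a constant plus an affine function times $b(y_1w_1,\dots,y_iw_i,1,\dots,1)$. Phase 3 adds products of a translate of $b$ with a function whose spectrum is in $\mathcal T$. These two phases thus use only sets with $j=0$. Phase 1 fixes an initial segment of the variables in such a function and adds an affine function, which stays within $\mathcal F$.

Set $d'=|\mathcal F|\le\operatorname{poly}(n,T,1/\varepsilon)$ and $\theta^\star=H'(\chi_S(w))_{S\in\mathcal F}$, so that $\|\theta^\star\|_2=B'$. Let $\varphi(s)$ be the vector of Fourier coefficients of $w\mapsto v^\star_{M_w}(s)/H'$. By (4), these features realize $v^\star$ in every $M_w$ and do not depend on the secret. The function takes values in $[0,1]$, so Parseval's identity gives $\|\varphi(s)\|_2\le1$. The features $\varphi(s,a)$ are obtained from (5) in the same way. Thus every $M_w$ belongs to the required class.

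### 4.6 Bounding the information

*Proof of Proposition 4.2.* Let $M_0$ have the same transitions and features, with Bernoulli rewards of mean $r_0=\frac12+f_s(\mathbf 1)$ at leaves and $r_0=\frac12$ at the other action sequences. In either version, Lemmas 4.5 and 4.6 and (1) give
$$\mathbb E_{w\sim\mu}\big(r_w(s,a)-r_0(s,a)\big)^2\le\eta\qquad\text{for all }s,a.\tag{6}$$
Also, (R2), (R3) and (1) imply $\mu(w)\varepsilon^2\le\eta$, so $\mu(w)\le1/8$ for every $w$.

Take a $0.01$-sound planner with query cost $Q$, and let $y$ be the vector it produces in Phase 2 of the first round. In $M_w$, the advantages of its first $2n$ actions sum to $\Psi_2(y;w)$. In that round $c=-1/16$ and $u_x\le1/16$, so (3) gives
$$\Psi_2(y;w)\le-\tfrac1{16}\big(1-\beta-\pi_y(w)\big).$$
Later advantages are nonpositive. By (2) and soundness,
$$\mathbb E_w\,\pi_y(w)\ge1-\beta-0.16\ge\tfrac34 .$$

Now stop the interaction once $y$ is determined, and abort it earlier if the planner attempts more than $\lfloor1/(200\eta)\rfloor$ queries. Let $\mathbb P_w$ and $\mathbb P_0$ be the laws of the resulting transcript. Put $Y_w=\pi_y(w)$ if there is no abort, and $Y_w=0$ otherwise. By Markov's inequality,
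$$\mathbb E_wY_w\ge\tfrac34-400\,nQ\eta .$$
On the other hand, $\sum_wY_w\le1$, so $\sum_w\mu(w)\,\mathbb E_0Y_w\le1/8$.

Only the rewards returned by queries distinguish the two laws. For means in $[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(r_0-r_w)^2$. In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)$, the queries are distributed according to $\mathbb P_0$, which does not depend on $w$. Hence (6) gives
$$\sum_w\mu(w)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\frac{16}3\cdot\frac1{200}.$$
By the inequalities of Pinsker and Jensen, the $\mu$-average total variation distance is at most $\sqrt{1/75}<1/8$. Therefore $\frac34-400nQ\eta\le\frac14$, which gives $Q\ge1/(800n\eta)$. ∎

## 5. A planner for every advantage model: the proof of Theorem 1.3

### 5.1 Turning a state into tests

Multiply the features by $B$ and divide $\theta^\star$ by $B$. Then $\theta^\star\in\Theta$ and $\|\varphi(s)\|_1\le B\sqrt d$. Set
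$$C_0=3B\sqrt d,\qquad C=(k+2)C_0,\qquad N=\mathfrak h_{\mathcal Z}(d,\varepsilon).$$
Thus $\varepsilon=\delta/(12CH)$, and $1/N<\varepsilon<0.01$ by Lemma 3.1. Define
$$\Delta_s(a,\theta)=r(s,a)+\big\langle\mathbb E[\varphi(S')\mid s,a]-\varphi(s),\,\theta\big\rangle .$$
This quantity and its single-query estimates are bounded in absolute value by $C_0$ on $\Theta$. We know that $\Delta_s(\cdot,\theta^\star)=q^\star(s,\cdot)-v^\star(s)\in\mathcal Z$. For other $\theta$ it need not be affine in the action, which is why each step below produces two tests.

We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Fix a basis $(\ell_i)$ of $\mathcal L$ and choose $\dim\mathcal L\le k+1$ actions $a_j$ maximizing $|\det(\ell_i(a_j))|$. By Cramer's rule there are $\psi_j\in\mathcal L$ with $\|\psi_j\|\le1$ and $\ell=\sum_j\ell(a_j)\psi_j$ for all $\ell\in\mathcal L$.

**Step$(s,x)$**, for a state $s$ and a parameter $x\in\Theta$:

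1. For each $j$, form the empirical mean $\hat\Delta_s(a_j,\cdot)$ from $m$ fresh queries. Let $g(\theta)=C^{-1}\sum_j\hat\Delta_s(a_j,\theta)\psi_j$.
2. Choose an action $a$ maximizing $g(x)$, and form $\hat\Delta_s(a,\cdot)$ from $m$ fresh queries.
3. Let $g'(\theta)$ be the constant function with value $C^{-1}\hat\Delta_s(a,\theta)-g(\theta)(a)$. Return $a$.

By the choice of $C$, both $g$ and $g'$ are tests. Call the step **clean** if neither $\varepsilon$-refutes $x$. Call it **accurate** if all its estimates have error at most $C_0/(2N)$, uniformly on $\Theta$.

**Lemma 5.1.** *In an accurate step, $\theta^\star$ passes $g$ and $g'$ at tolerance $1/(2N)$. If the step is also clean, then $\Delta_s(a,x)\ge-3C\varepsilon$.*

*Proof.* With exact estimates, we would have $g(\theta^\star)=\Delta_s(\cdot,\theta^\star)/C\in\mathcal Z$ and $g'(\theta^\star)=0$. The errors change each by at most $(k+2)C_0/(2NC)=1/(2N)$. In a clean step,
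$$\hat\Delta_s(a,x)/C=\max g(x)+\max g'(x)>-2\varepsilon,$$
and accuracy gives the second claim. ∎

### 5.2 The planner

Let $\Gamma\subset\Theta$ be a grid of $(2N)^d$ points with $\|\cdot\|_\infty$-covering radius $1/(2N)$. Given the initial state $s_0$, define the **level** of $\theta$ as $\lfloor N\langle\varphi(s_0),\theta\rangle/C_0\rfloor$. There are at most $2N/3+2\le N$ levels. Put
$$I=N\big(\lfloor Nd\ln(2N)\rfloor+1\big),\qquad R=\Big\lceil\frac1\varepsilon\ln\frac I\varepsilon\Big\rceil,\qquad m=\Big\lceil8N^2\ln\frac{2^{d+1}(k+2)IRH}\varepsilon\Big\rceil .$$

In its first call, the planner sets $V=\Gamma$ and repeats the following iteration.

1. If $V$ is empty, stop with $x=0$. Otherwise, let $U$ consist of the points of $V$ with the highest level.
2. Call a test **popular** if fewer than $|U|/N$ points of $U$ fail to pass it at tolerance $1/N$. Choose $x\in\Theta$ that is $\varepsilon$-refuted by no popular test.
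3. Simulate $R$ episodes from $s_0$, choosing actions by Step$(\cdot,x)$. If every step is clean, stop with $x$.
4. Otherwise, take one test that refuted $x$, and delete from $V$ all points that do not pass it at tolerance $1/N$.

It then uses Step$(\cdot,x)$ with the final $x$ throughout the real episode. All queries respect local access.

Any $N$ popular tests are passed by a common point of $U$. The point $x$ in line 2 therefore exists by Definition 1.1. It need not belong to $V$.

### 5.3 Query cost and soundness

*Proof of Theorem 1.3.* The test in line 4 refutes $x$, so it is not popular and deletes at least a $1/N$ fraction of $U$. Each level is thus emptied within $\lfloor N\ln|\Gamma|\rfloor+1$ iterations, and line 3 runs at most $I$ times. Each call uses at most $(IRH+1)((k+2)m+1)$ queries. Since $\ln N\le d\ln(4/\varepsilon)$, this is the claimed cost.

The estimation errors are affine in $\theta$, so it suffices to control them at the $2^d$ vertices of $\Theta$. By Hoeffding's inequality, a step is inaccurate with conditional probability at most
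$$2^{d+1}(k+2)e^{-m/(8N^2)}\le\varepsilon/(IRH).$$
Call $x$ *reliable* if an episode of Step$(\cdot,x)$ is entirely clean with probability at least $1-\varepsilon$. An unreliable $x$ survives line 3 with probability at most $(1-\varepsilon)^R\le\varepsilon/I$. Hence, with probability at least $1-2\varepsilon$, all simulated steps are accurate and no unreliable point survives. Assume this event.

By Lemmas 5.1 and 3.1, the grid point $\tilde\theta$ nearest to $\theta^\star$ is never deleted. So the planner stops in line 3 with a reliable $x$, at a level $j$ no smaller than that of $\tilde\theta$.

Consider the map sending $\theta$ to the constant function $\langle\varphi(s_0),\theta\rangle/C_0-j/N$. Its norm is at most $2/3+1/N$, so it is a test. Every point of $U$ passes it at tolerance $1/N$, so it is popular and does not refute $x$. Consequently,
$$\langle\varphi(s_0),x\rangle>C_0\Big(\frac jN-\varepsilon\Big)\ge\langle\varphi(s_0),\tilde\theta\rangle-2C_0\varepsilon\ge v^\star(s_0)-3C_0\varepsilon .$$

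Given $x$, the real episode has the law of a simulated one. All its steps are therefore accurate and clean with probability at least $1-2\varepsilon$. Apply (2) with $v=\langle\varphi(\cdot),x\rangle$. By Lemma 5.1, the conditional expected return is at least
$$v^\star(s_0)-3C_0\varepsilon-3CH\varepsilon-2\varepsilon C_0H .$$
The excluded event costs at most another $2\varepsilon H$. The total loss is at most $10CH\varepsilon\le\delta$.

For deterministic $q^\star$-realizable MDPs, we use the delay construction of Weisz et al. (2022, Section 5). Its states are a new root and the pairs $(s,a)$. Action $a'$ leads from the root to $(s_0,a')$ with zero reward. It leads from $(s,a)$ to $(s',a')$ with the reward of $(s,a)$, where $s'$ is the successor of $(s,a)$.

They show that $(s,a)$ has optimal value $q^\star(s,a)$, that the new MDP is $v^\star$-realizable with parameters $(2B,d+1,H+1)$, and that planners transfer back with the same query cost and accuracy. The advantage function at $(s,a)$ is $q^\star(s',\cdot)-v^\star(s')$, and at the root it is $q^\star(s_0,\cdot)-v^\star(s_0)$. Both lie in $\mathcal Z$, so the first part applies. ∎

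## 6. Evaluating the criterion: the proofs of Theorems 1.5–1.7

### 6.1 Polynomials and curves

**Lemma 6.1.** *Let $P$ be a polynomial on $\mathcal L$ of degree at most $D$, and let $C\ge1$ and $\alpha>0$. Suppose that whenever $\|\ell\|\le1$,*
$$|P(\ell)|\le C\operatorname{dist}(\ell),\qquad\text{and}\qquad|P(\ell)|\ge|\max\ell|^\alpha\ \text{ if }\max\ell<0 .$$
*Then $\mathfrak h_{\mathcal Z}(d,\varepsilon)\le2C\binom{d+D}D\varepsilon^{-\alpha}+1$.*

*Proof.* Let $R=\binom{d+D}D$ and $N=\lfloor2CR\varepsilon^{-\alpha}\rfloor+1$, and let $\mathcal G$ satisfy the hypothesis in Definition 1.1. The polynomials $P\circ g$, for $g\in\mathcal G$, form a bounded set whose span has dimension at most $R$. Choose among them a basis whose absolute determinant is at least half the supremum. By Cramer's rule, every $P\circ g$ has coefficients in $[-2,2]$ in this basis.

Some $\theta$ passes all the chosen tests at tolerance $1/N$. For every $g\in\mathcal G$, we then have $|P(g(\theta))|\le2RC/N<\varepsilon^\alpha$. So $g$ does not $\varepsilon$-refute $\theta$. ∎

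Let $E_n=\{-1+2j/n:0\le j\le n\}$.

**Lemma 6.2.** *Let $\ell_\tau$ be a polynomial curve in $\mathcal L$ of degree at most $D$. Suppose that $\|\ell_\tau\|\le C$ on $E_n$, that $\ell_\tau\in\mathcal Z$ on $E_n\cap[-\rho,\rho]$, and that $\max\ell_1\le-\varepsilon$. Then there is a refutation system with parameters $(n,(n+1)^D,\varepsilon/C,2e^{-\rho^2n/2})$.*

*Proof.* Take $\mu$ uniform and $g_x(w)=\ell_{\langle x,w\rangle/n}/C$. Its spectrum consists of sets of size at most $D$, so (R1) and (R2) hold. Hoeffding's inequality for $\langle x,w\rangle$ gives (R3). ∎

*Proof of Theorem 1.5.* (a) The Zariski closure $X$ is the zero set of a single polynomial $P$, namely the sum of squares of finitely many defining polynomials. Since $P$ vanishes on $\mathcal Z$ and is Lipschitz on $\{\|\ell\|\le2\}$, the first condition of Lemma 6.1 holds.

Łojasiewicz's inequality (Bochnak et al., 1998, Section 2.6) gives $c,\alpha>0$ such that
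$$|P(\ell)|\ge c\,\Big(\min_{\ell'\in X}\|\ell-\ell'\|\Big)^\alpha\qquad\text{for }\|\ell\|\le1 .$$
If $\max\ell<0$, every function at distance less than $|\max\ell|$ from $\ell$ is strictly negative and hence outside $X$. So $P/c$ satisfies both conditions of Lemma 6.1. Apply Theorem 1.3.

(b) Reparametrize affinely so that the interval contains $[-\rho,\rho]$ for some $\rho>0$, and $\ell_1$ is strictly negative. Lemma 6.2 applies to every $n$ with fixed constants. For large $n$, Proposition 4.2 gives a lower bound of $2^{\Omega(n)}$ with parameters polynomial in $n$. ∎

### 6.2 Norm balls

*Proof of Theorem 1.6(i).* Let $p'$ be the conjugate exponent. For $\ell(a)=t+\langle y,a\rangle$,
$$\max\ell=t+\|y\|_{p'},\qquad\|\ell\|=|t|+\|y\|_{p'} .$$

Suppose first that $p'$ is an even integer, and let $P(\ell)=t^{p'}-\sum_iy_i^{p'}$. For $\|\ell\|\le1$,
$$|P(\ell)|\le p'\,\big||t|-\|y\|_{p'}\big|\le p'\,|\max\ell| .$$
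If $\max\ell<0$, then $|t|=\|y\|_{p'}+|\max\ell|$, so $P(\ell)\ge|\max\ell|^{p'}$. By (1), Lemma 6.1 applies with constants independent of $k$.

Next let $p'<\infty$ not be an even integer. We construct a planar norm that is Euclidean on an arc but strictly smaller in another direction. On $\pi$-periodic functions, define
$$(\mathsf T\psi)(\alpha)=\frac1\pi\int_0^\pi|\cos(\alpha-\omega)|^{p'}\psi(\omega)\,d\omega .$$
This operator multiplies the Fourier modes of frequency $2j$ by
$$c_j=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^{p'}(\omega)\cos(2j\omega)\,d\omega .$$
Integrating the derivative of $\cos^{p'+1}(\omega)\sin((2j+1)\omega)$ over this interval gives
$$(p'+2j+2)\,c_{j+1}=(p'-2j)\,c_j .$$
Since $c_0>0$ and $p'$ is not even, no $c_j$ vanishes, and $|c_j|$ has order $j^{-p'-1}$. Dividing Fourier coefficients shows that every smooth $\pi$-periodic function equals $\mathsf T\psi$ for some continuous $\psi$.

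Choose such a smooth function $\xi=\mathsf T\psi$ with $0\le\xi\le1$, $\xi=0$ on $[-1,1]$ and $\xi(\pi/2)=1$. For a small $\kappa\in(0,1)$ depending only on $p$, the function $1/c_0-\kappa\psi$ is positive. Its image under $\mathsf T$ is $1-\kappa\xi$.

Put $\alpha_\tau=2\arctan\tau$. By Carathéodory's theorem in $\mathbb R^{E_n}$, there are $k=n+2$ weights $m_i\ge0$ and angles $\omega_i$ with
$$\sum_im_i|\cos(\alpha_\tau-\omega_i)|^{p'}=1-\kappa\xi(\alpha_\tau)\qquad(\tau\in E_n).$$
Consider the quadratic curve
$$\ell_\tau(a)=-(1+\tau^2)+\sum_im_i^{1/p'}\big((1-\tau^2)\cos\omega_i+2\tau\sin\omega_i\big)a_i .\tag{7}$$
The bracket equals $(1+\tau^2)\cos(\alpha_\tau-\omega_i)$. Hence on $E_n$ we have $\|\ell_\tau\|\le4$ and
$$\max\ell_\tau=(1+\tau^2)\Big(\big(1-\kappa\xi(\alpha_\tau)\big)^{1/p'}-1\Big).$$
For $|\tau|\le1/2$ this is zero, because $|\alpha_\tau|<1$. At $\tau=1$ it is a negative constant independent of $n$. Lemma 6.2 and Proposition 4.2 give exponential hardness.

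Finally, for $p'=\infty$, use (7) with the factors $m_i^{1/p'}$ replaced by 1, and with one angle $\omega_i=\alpha_{\tau'}$ for each $\tau'\in E_n\cap[-1/2,1/2]$. Again $\|\ell_\tau\|\le4$ on $E_n$, and $\max\ell_\tau=0$ on $E_n\cap[-1/2,1/2]$. Since $|\sin\omega_i|\le4/5$, we have $\max\ell_1\le-2/5$, and the same conclusion follows. ∎

### 6.3 Ellipsoids, polytopes and polynomial controls

*Proof of Theorem 1.6(ii).* Full models are unchanged by an affine change of coordinates, so part (i) covers ellipsoids. For a polytope with vertices $a_1,\dots,a_A$, Lemma 6.1 applies to $P(\ell)=\prod_i\ell(a_i)$ with $C=1$ and $\alpha=D=A$.

Suppose $\mathcal A$ is neither, so that $k\ge2$. An irredundant representation of $\mathcal A$ contains an ellipsoid, which we take to be the unit ball. Some point outside this ball satisfies all the other constraints. The segment joining it to an interior point of $\mathcal A$ crosses the unit sphere at a point $u_0$ that is interior to all the other constraints. Thus $\mathcal A$ contains a neighborhood of $u_0$ in the sphere.

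Since $\mathcal A$ is closed, convex and not the whole ball, it misses some unit vector $u_1\ne\pm u_0$. Write $u_1=u_0\cos\omega+u'\sin\omega$, with $u'$ a unit vector orthogonal to $u_0$ and $0<\omega<\pi$. With $c=\tan(\omega/2)$, define
$$y_\tau=(1-c^2\tau^2)u_0+2c\tau u',\qquad\ell_\tau(a)=\langle y_\tau,a\rangle-(1+c^2\tau^2).$$
As $\|y_\tau\|_2=1+c^2\tau^2$, the function $\ell_\tau$ is nonpositive on the ball and vanishes only at $y_\tau/\|y_\tau\|_2$. This point lies in $\mathcal A$ for small $|\tau|$ and equals $u_1$ at $\tau=1$. Apply Theorem 1.5(b). ∎

The same curve, with $c=1$, proves the claim about discretization in Section 2. Take an $O(1/n)$-net of the circle that contains $y_\tau/\|y_\tau\|_2$ for all $\tau\in E_n\cap[-1/2,1/2]$ and has no point within distance $1/n$ of $u_1$. Lemma 6.2 applies with $\varepsilon=n^{-2}$.

*Proof of Theorem 1.6(iii) and (iv).* For $m=1$, both cases are covered by the polynomial used for the Euclidean ball. For the others, write $u$ for the control and $u_1$ for its first coordinate.

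On the unit ball with $m\ge2$, the curve $\ell_\tau=-(u_1-\tau)^2$ lies in $\mathcal Z$ for $|\tau|\le1$ and is strictly negative at $\tau=2$. This curve and the binary choice $\lambda=(1+u_1)/2$ use only concave functions, so concavity of $q^\star(s,\cdot)$ does not help.

On the sphere with $m=2$, each $\ell$ is $u^\top Yu$ for a unique symmetric matrix $Y$, and $\max\ell$ is its largest eigenvalue. The polynomial $\det Y$ vanishes on $\mathcal Z$ and at no strictly negative function, so Theorem 1.5(a) applies.

For $m\ge3$, multiplying by powers of $\|u\|_2^2=1$ shows that $\mathcal L$ contains all monomials of degree at most $m$ with the parity of $m$. Take
$$\ell_\tau=\begin{cases}-(u_1-\tau)^2(u_1+2\tau)=-u_1^3+3\tau^2u_1-2\tau^3,&m\text{ odd},\\[2pt]-(u_1^2-\tau)^2,&m\text{ even}.\end{cases}$$
Both curves lie in $\mathcal Z$ for $\tau\in[1/2,1]$ and are strictly negative at $\tau=2$. Theorem 1.5(b) gives all the hardness claims. ∎

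### 6.4 Stable models

*Proof of Theorem 1.7.* Let $n=A$, identify the actions with $[n]$, and take $b_0$ from Lemma 4.4 with $\gamma=\rho/(3n)$. For $e\in W$, define
$$I_j(e)=b_0(e_1,\dots,e_{j-1},1,\dots,1)\,\frac{1-e_j}2\quad(j\in[n]),\qquad I_{n+1}(e)=b_0(e).$$
Let $j(e)$ be the first index with $e_j=-1$, and let $j(\mathbf 1)=n+1$. Then $I_j(e)$ equals 0 for $j<j(e)$, equals 1 for $j=j(e)$, and has absolute value at most $\gamma$ for $j>j(e)$.

Take $z_1,\dots,z_n$ from the definition of stability, let $z_{n+1}\equiv-1$, and put
$$G(e)(a)=\big(1-I_a(e)\big)\sum_{j=1}^{n+1}I_j(e)\,z_j(a).$$
We have $G(\mathbf 1)\equiv-1$. For $e\ne\mathbf 1$, the function $G(e)$ vanishes at action $j(e)$, and
$$\|G(e)-z_{j(e)}\|\le n\gamma+\gamma(1+n\gamma)\le\rho .$$
Hence $G(e)\in\mathcal Z$ and $\|G(e)\|\le2$.

The maps $g_x(w)=G(x\cdot w)/2$ all have the spectrum of $G$, whose size is $\operatorname{poly}(n/\rho)$. With $\mu$ uniform, they form a refutation system with $\varepsilon=1/2$ and $\eta=2^{-n}\le\varepsilon^2/8$. Proposition 4.2 completes the proof. ∎
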